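\documentclass[a4paper,conference,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\rA}{\mathsf{A}}\newcommand{\rB}{\mathsf{B}}
\newcommand{\rG}{\mathsf{G}}\newcommand{\rM}{\mathsf{M}}
\newcommand{\rR}{\mathsf{R}}\newcommand{\rS}{\mathsf{S}}
\newcommand{\rT}{\mathsf{T}}\newcommand{\rU}{\mathsf{U}}
\newcommand{\rV}{\mathsf{V}}\newcommand{\rW}{\mathsf{W}}
\newcommand{\rX}{\mathsf{X}}\newcommand{\rY}{\mathsf{Y}}
\newcommand{\rZ}{\mathsf{Z}}\newcommand{\bS}{\mathbf{S}}
\newcommand{\Ex}{\mathbb{E}}

\begin{document}
\title{Broadcasting with State Masking: The Gaussian Rate-Leakage Region under Strong Interference}
\author{Claude}
\date{Autonomous unpublished manuscript}
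\maketitle

\begin{abstract}
We study private-message transmission over a scalar Gaussian broadcast channel with distinct noise variances and additive Gaussian states. The encoder, which may randomize privately, knows the states noncausally and must mask them from the receivers. We show that the two-receiver rate-leakage region stated by Dikshtein and Shamai is strictly larger than the true one. We determine the true region for any number $K$ of receivers and correlated states, provided that the interference is strong. It suffices that the smallest eigenvalue of the state covariance be at least $(K+8)(P+N_K)$, where $P$ is the input power and $N_K$ is the largest noise variance. For two receivers with independent states of arbitrary positive variances, we find the exact leakages at every Pareto-optimal rate pair, and the whole region to within half a bit.
\end{abstract}

\section{Introduction}

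The subject of this paper is a scalar Gaussian broadcast channel (BC) in which each receiver suffers an additive Gaussian state, the transmitter knows the state sequences in advance, and the receivers should learn as little as possible about them.

Gel'fand and Pinsker \cite{gp} found the capacity of a memoryless channel whose state is known noncausally to the encoder. For the Gaussian channel, Costa \cite{costa83} showed that such a state costs no rate, by the method now called dirty paper coding (DPC).

The capacity region of the Gaussian BC without states is attained by the superposition codes of Cover \cite{cover}. Bergmans \cite{bergmans} proved the converse with the entropy power inequality (EPI), and Weingarten et al. \cite{wss} solved the multiple-antenna case. Steinberg and Shamai \cite{ss} showed that known additive states leave the scalar private-message region unchanged. A common message does suffer from the states, as shown by Khisti et al. \cite{kelw} and by Rini and Shamai \cite{rs}.

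State masking is due to Merhav and Shamai \cite{ms}, who measured leakage by the normalized mutual information between the state and output sequences and solved the single-receiver problem. The opposite goal, state amplification, was treated by Kim et al. \cite{ksc}, and Koyluoglu et al. \cite{ksv} combined the two. Dikshtein and Shamai \cite{ds} brought masking to the BC. Their main theorem \cite[Theorem 2]{ds} concerns two Gaussian receivers with independent states. It asserts that each receiver can be held to the leakage that linear estimation forces, however the power is split between the messages. Dikshtein, Somekh-Baruch and Shamai \cite[Theorem 1]{dss} stated the multiple-antenna extension. To our knowledge these are the latest results on the problem.

A separate line of work examines how optimal codes appear to unintended receivers. Peleg et al. \cite{pss} and Bustin et al. \cite{bsps} showed that such a code resembles a Gaussian input only up to the signal-to-noise ratio for which it was designed. Polyanskiy and Wu \cite{pw} turned the resemblance into a converse technique, using Talagrand's inequality \cite{tal} and the Wasserstein continuity of entropy. This effect matters for masking. The leakage analysis in \cite{ds} treats the weak receiver's codeword as if it were drawn memorylessly given the state. In a fixed code it has limited rate, and it hides the state from the strong receiver less well than noise of the same power would.

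In this work we correct the theorem of \cite{ds} and, under strong interference, extend it. Theorem~\ref{thm:strong} gives the exact rate-leakage region for $K$ receivers with correlated states when the interference is strong. Its converse rests on a new entropy inequality for the sum of an arbitrary vector and a Gaussian vector that depends on it. Theorem~\ref{thm:boundary} treats two receivers with independent states of any positive variances. It shows that all codes attaining a Pareto-optimal rate pair have the same leakages, and computes them. Whenever the weak receiver has positive rate, the leakage to the strong receiver exceeds the value in \cite{ds}, and the excess can be arbitrarily large. Hence the direct parts of \cite[Theorem 2]{ds} and of its extension \cite[Theorem 1]{dss} are false. We do not determine the entire region without the strong-interference assumption. There, for two receivers, we locate it to within half a bit.

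\section{Notations and Problem Formulation}

Logarithms are natural, $C(x)=\frac12\log(1+x)$, $g(v)=\frac12\log(2\pi ev)$ and $\bar\gamma=1-\gamma$. Signals are random vectors of length $n$ with finite second moments, and we omit the superscript $n$. \emph{All entropies, mutual informations and divergences are divided by $n$.} Likewise, $\langle\rU,\rW\rangle=\frac1n\Ex[\rU^T\rW]$ and $\|\rU\|^2=\langle\rU,\rU\rangle$. A vector is \emph{white with variance $v$} if its law is $\mathcal N(0,vI_n)$. The divergence of $P_{\rU|\rW}$ from this law, averaged over $\rW$, is
\begin{equation}\label{eq:D}
D_v(\rU|\rW)=g(v)-h(\rU|\rW)+\frac{\|\rU\|^2-v}{2v}.
\end{equation}
Further conditioning cannot decrease it. Without conditioning we write $D_v(\rU)$.

The channel is
\begin{equation}
\rY_k=\rX+\rS_k+\rZ_k,\qquad k=1,\dots,K.
\end{equation}
The noise $\rZ_k$ is white with variance $N_k$, where $0<N_1<\dots<N_K$, and the noises are independent of the messages, states and input. Only the marginal channels matter, so we take $\rZ_1,\rZ_2-\rZ_1,\dots,\rZ_K-\rZ_{K-1}$ to be independent. The state $\bS=(\rS_1,\dots,\rS_K)$ is i.i.d.\ in time, zero-mean and Gaussian, with a positive definite $K\times K$ covariance $Q$. We write $\rS_k=q_k^T\xi$, where $q_k\in\mathbb R^K$, the vectors $\xi_1,\dots,\xi_K$ are independent and white with unit variance, and $a^T\xi$ stands for $\sum_ja_j\xi_j$.

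A code has uniform messages $\rM_1,\dots,\rM_K$, independent of each other and of $\bS$. The encoder maps the messages, $\bS$ and private randomness to an input with $\sum_i\rX_i^2\le nP$, where $P>0$. Receiver $k$ estimates $\rM_k$ from $\rY_k$. No randomness is shared with the receivers. We abbreviate $(\rM_{k+1},\dots,\rM_K)$ to $\rM_{>k}$.

\begin{definition}
The region $\mathcal R$ is the closure of the set of tuples $(R_k,E_k)_{k=1}^K$ for which some sequence of codes has rates tending to $R_k$, vanishing average error probability, and $\limsup_n I(\bS;\rY_k)\le E_k$ for all $k$.
\end{definition}

In \cite{ds} the encoder is defined as deterministic, although the coding scheme draws the input at random. Our converses and Theorem~\ref{thm:boundary} hold under both conventions.

We use the following known facts. In (F2) and (F3), $\rZ^{(t)}$ is white with variance $t$ and independent of $(\rU,\rW)$.
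\begin{itemize}
\item[(F1)] $h(\rU|\rW)\le g(\|\rU-f(\rW)\|^2)$ for every $f$. In particular, if $\rA$ is white with variance $q$ and $\langle\rA,\rT\rangle=0$, linear estimation gives $I(\rA;\rA+\rT)\ge C(q/\|\rT\|^2)$.
\item[(F2)] The function $F(t)=e^{2h(\rU+\rZ^{(t)}|\rW)}/(2\pi e)$ satisfies $F(t)\ge F(0)+t$, by the conditional EPI \cite{egk}. It is also concave. For constant $\rW$ this is Costa's EPI \cite{costa85}, and a geometric mean of concave functions is concave.
\item[(F3)] The function $s\mapsto I(\rU;\sqrt s\,\rU+\rZ^{(1)}|\rW)$ is concave, and its derivative is half the minimum mean-square error \cite{gsv}. Hence $\|\rU-\Ex[\rU|\rU+\rZ^{(t)},\rW]\|^2\le2t\,I(\rU;\rU+\rZ^{(t)}|\rW)$.
\item[(F4)] Any $(\rU,\rW)$ can be coupled with a white $\rU'$ of variance $v$, independent of $\rW$, so that $\|\rU-\rU'\|^2\le2vD_v(\rU|\rW)$. This is Talagrand's inequality \cite{tal} for each value of $\rW$.
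\item[(F5)] Let $\rU'=\rB+\rZ$, where $\rZ$ is white with a fixed positive variance and independent of $(\rB,\rW)$. If $\|\rU'\|$ is bounded and $\|\rU-\rU'\|\to0$ as $n\to\infty$, then $h(\rU|\rW)\le h(\rU'|\rW)+o(1)$. This follows from \cite[Propositions 1 and 2]{pw} for each value of $\rW$ and the Cauchy--Schwarz inequality.
\end{itemize}

\section{Main Results}

An \emph{allocation} consists of cumulative powers $0=p_0\le p_1\le\dots\le p_K$ and a vector $b\in\mathbb R^K$ with $p_K+|b|^2\le P$. Message $k$ receives the power $p_k-p_{k-1}$, and $b^T\xi$ is the part of the input that is linear in the states. Put
\begin{align}
a_k&=q_k+b, & v_k&=p_K+N_k+|a_k|^2,\\
R_k^*&=\frac12\log\frac{p_k+N_k}{p_{k-1}+N_k}, & E_k^0&=\frac12\log\frac{v_k}{p_K+N_k},
\end{align}
and
\begin{equation}
\Delta_k=\frac12\log\frac{p_K+N_k}{p_k+N_k}-\sum_{j>k}R_j^*.
\end{equation}
The leakage claimed in \cite{ds} is $E_k^0$. The term $\Delta_k$ is the rate that the layers of the weaker receivers could carry to receiver $k$, less the rate that they do carry. It is zero if $p_k=p_K$ and positive otherwise. We begin with the inner bound.

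\begin{proposition}\label{prop:inner}
For every allocation, $\mathcal R$ contains all tuples with
\begin{equation}\label{eq:region}
0\le R_k\le R_k^*,\qquad E_k\ge E_k^0+\Delta_k,\qquad k=1,\dots,K.
\end{equation}
\end{proposition}

For the outer bound, let $\sigma_k(b)$ be the Euclidean distance from $a_k$ to the span of $a_{k+1},\dots,a_K$, and let
\begin{equation}
\Lambda(m,\nu)=m+4\nu+4\sqrt{\nu(m+\nu)}.
\end{equation}

\begin{definition}
The interference is \emph{strong} if, for all $k<K$ and all $b$ with $|b|^2\le P$,
\begin{equation}\label{eq:strong}
\sigma_k^2(b)\ge\Lambda\big(P-|b|^2+N_k,\;N_K-N_k\big).
\end{equation}
\end{definition}

\begin{proposition}\label{prop:outer}
For every tuple in $\mathcal R$ there is an allocation with $R_k\le R_k^*$ and $E_k\ge E_k^0$ for all $k$. If the interference is strong, the allocation can be chosen so that \eqref{eq:region} holds.
\end{proposition}

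Section~\ref{sec:outline} describes the ideas behind the two propositions, and Appendices~\ref{app:inner} and~\ref{app:outer} prove them. Together they give the main result.

\begin{theorem}\label{thm:strong}
If the interference is strong, then $\mathcal R$ is the union of the sets \eqref{eq:region} over all allocations. The interference is strong whenever the smallest eigenvalue of $Q$ satisfies
\begin{equation}\label{eq:eig}
\lambda_{\min}(Q)\ge(K+8)(P+N_K).
\end{equation}
\end{theorem}
\begin{IEEEproof}
Only the last sentence remains to be checked. If $c\in\mathbb R^K$ and $c_k=1$, then $|c|\ge1$ and
\[
\Big|\sum_jc_ja_j\Big|\ge\Big|\sum_jc_jq_j\Big|-\Big|\sum_jc_j\Big|\,|b|\ge\big(\sqrt{\lambda_{\min}(Q)}-\sqrt K\,|b|\big)|c|.
\]
By the Cauchy--Schwarz inequality, $\sqrt K|b|+\sqrt{8(P-|b|^2+N_K)}\le\sqrt{(K+8)(P+N_K)}$. So \eqref{eq:eig} gives $\sigma_k^2(b)\ge8(P-|b|^2+N_K)$. This implies \eqref{eq:strong}, because $\Lambda(m,\nu)\le8(m+\nu)$.
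\end{IEEEproof}

\section{Proofs Outline}\label{sec:outline}

\subsection{Inner Bound}
The leakage equals $h(\rY_k)-h(\rX+\rZ_k|\bS)$. The first term is bounded by a second moment. The second is bounded by the next lemma, which applies to any reliable code, so the leakage needs no random coding analysis.

\begin{lemma}\label{lem:chain}
Let a sequence of codes have vanishing error probability and rates tending to the values $R_k^*$ of some allocation. Then, for every $k$,
\[
h(\rX+\rZ_k|\bS,\rM_{>k})\ge g(p_k+N_k)-o(1),\qquad I(\rM_{>k};\rX+\rZ_k|\bS)\to\sum_{j>k}R_j^*.
\]
\end{lemma}

\subsection{Outer Bound}
Bergmans' argument bounds $h(\rX+\rZ_k|\bS)$ from above. The difficulty is to bound $h(\rY_k)$ from below, since the encoder can lower it by steering $\rX+\rS_k$ onto a lattice. The following inequality shows that, for a strong state, every such gain is paid for in full.

\begin{lemma}\label{lem:key}
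Let $m,\nu>0$ and $\sigma^2\ge\Lambda(m,\nu)$. Let $\rS$ be white with variance $\sigma^2$, let $\rT$ depend on $\rS$ in any way, and let $\rZ$ be white with variance $\nu$ and independent of $(\rT,\rS)$. Then
\begin{equation}\label{eq:key}
D_{m+\sigma^2}(\rT+\rS)\le D_{m+\nu}(\rT+\rZ)+I(\rT;\rS).
\end{equation}
\end{lemma}

Data processing alone gives \eqref{eq:key} with $D_m(\rT)$ in place of $D_{m+\nu}(\rT+\rZ)$. That is too weak here, because a code for the weakest receiver looks Gaussian only after the extra noise is added. The lemma is proved in Appendix~\ref{app:key}. We apply it after conditioning on the interference seen by the weaker receivers. Revealing part of the state is a standard step in converses for such channels; see \cite{kelw,rs}.

\section{Two-Receiver Gaussian BC with Independent States}

We now turn to the model of \cite{ds}, where $K=2$ and the states are independent with variances $Q_1,Q_2>0$. An allocation that uses full power can be written as $b=\sqrt P(\rho_1,\rho_2)$, $p_2=P'=(1-\rho_1^2-\rho_2^2)P$ and $p_1=\gamma P'$. Then $v_k=P+2\rho_k\sqrt{PQ_k}+Q_k+N_k$.

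\begin{corollary}
If $\min(Q_1,Q_2)\ge10(P+N_2)$, then $\mathcal R$ consists of the nonnegative quadruples that satisfy
\begin{align}
R_1&\le C\Big(\frac{\gamma P'}{N_1}\Big), & E_1&\ge\frac12\log\frac{v_1\,(\gamma P'+N_2)}{(\gamma P'+N_1)(P'+N_2)},\\
R_2&\le C\Big(\frac{\bar\gamma P'}{\gamma P'+N_2}\Big), & E_2&\ge\frac12\log\frac{v_2}{P'+N_2}
\end{align}
for some $\gamma\in[0,1]$ and $\rho_1^2+\rho_2^2\le1$.
\end{corollary}
\begin{IEEEproof}
Apply Theorem~\ref{thm:strong}. Unused power can be added to $p_2$. This raises $R_2^*$ and does not raise either ratio $v_k/(p_2+N_2)$, since $|a_1|^2\ge\sigma_1^2(b)\ge N_2-N_1$.
\end{IEEEproof}

For arbitrary variances, the two propositions differ by at most half a bit in $R_2$ and $E_1$ together.

\begin{corollary}
Let $\eta=\frac12\log2$. If $0\le R_k\le R_k^*$ and $E_k\ge E_k^0$, $k=1,2$, for some allocation, then $(R_1,(R_2-\eta)^+,E_1+\eta,E_2)\in\mathcal R$.
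\end{corollary}
\begin{IEEEproof}
Use Proposition~\ref{prop:inner} with $p_1$ replaced by $p_1'=\min(p_2,2p_1+N_2)$. This does not lower $R_1^*$, and it lowers $R_2^*$ by at most $\eta$. If $p_1'=p_2$ then $\Delta_1=0$. Otherwise $p_1'\ge N_2$, and $\Delta_1\le\frac12\log\frac{p_1'+N_2}{p_1'+N_1}\le\eta$.
\end{IEEEproof}

When no rate may be given up, the leakages can be found exactly for all variances.

\begin{theorem}\label{thm:boundary}
Let $Q_1,Q_2>0$, $N_1<N_2$ and $\gamma\in[0,1]$. Put $m_k=P+N_k$, $w_k=\gamma P+N_k$ and $v_k=m_k+Q_k$. Every sequence of codes with vanishing error probability and rates tending to
\begin{equation}\label{eq:pair}
(R_1,R_2)=\big(C(\gamma P/N_1),\;C(\bar\gamma P/w_2)\big)
\end{equation}
satisfies $I(\bS;\rY_2)\to C(Q_2/m_2)$ and
\begin{equation}\label{eq:E1}
I(\bS;\rY_1)\to\frac12\log\min\left\{\frac{v_1w_2}{w_1m_2},\;1+\frac{Q_1}{w_1}+\frac{\bar\gamma P\,v_1Q_2}{w_1m_2^2}\right\}.
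\end{equation}
\end{theorem}

Such codes exist by \cite{ss}. At the rates \eqref{eq:pair}, the choice $\rho_1=\rho_2=0$ in \cite[Theorem 2]{ds} claims the leakage $E_1=\frac12\log(v_1/m_1)$. For $\gamma<1$ both entries of the minimum exceed $v_1/m_1$, because $w_2/m_2>w_1/m_1$ and $w_1<m_1$. So that theorem fails for every channel of this section. For $\gamma=0$ the error tends to infinity as $N_1\to0$.

For $\gamma<1$, the second entry is the smaller one exactly when $v_1v_2<m_2^2$. The first entry is the value given by Proposition~\ref{prop:inner}. Hence Theorem~\ref{thm:strong} cannot hold without some assumption on the interference.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:boundary}]
We show that every such code contains a hidden Costa codeword, which both receivers see through Gaussian noise. Write $\rM=\rM_2$, $\rT_k=\rX+\rZ_k$ and $P_2=\bar\gamma P$, so that $R_2=g(m_2)-g(w_2)$.

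By Lemma~\ref{lem:chain} and (F1),
\[
g(m_2)-o(1)\le h(\rT_2|\bS)\le g\Big(\|\rX\|^2-\sum_j\langle\rX,\rS_j\rangle^2/Q_j+N_2\Big).
\]
Hence $\|\rX\|^2\to P$, $\langle\rX,\rS_j\rangle\to0$ and $h(\rT_2|\bS)\to g(m_2)$. Fano's inequality gives $I(\rM;\rT_k|\bS)\to R_2$ for both $k$. With the EPI and Lemma~\ref{lem:chain}, it follows that
\begin{equation}\label{eq:s0a}
h(\rT_k|\bS,\rM)\to g(w_k),\quad k=1,2,\qquad h(\rT_1|\bS)\to g(w_1)+R_2.
\end{equation}
Linear estimation gives $I(\bS;\rY_k)\ge C(Q_k/m_k)-o(1)$, while $h(\rY_k)\le g(v_k)+o(1)$. For $k=2$ these bounds meet, so
\begin{equation}\label{eq:s0b}
I(\bS;\rY_2)\to C(Q_2/m_2),\qquad h(\rY_2)\to g(v_2),\qquad h(\rY_2|\rM)\to g(v_2)-R_2.
\end{equation}
If $\gamma=1$ they also meet for $k=1$, which proves \eqref{eq:E1}. Assume now that $\gamma<1$. By \eqref{eq:s0a}, it remains to find the limit of $h(\rY_1)$.

\emph{Step 1: Given $\bS$ and $\rM$, the rest of the input acts as Gaussian noise.} We condition on a very weak extra observation, in the spirit of the stability analysis in \cite{els}. Let $\Omega$ be $\rT_1$ plus independent white noise of variance $\ell\ge N_2-N_1$. For fixed $\ell$, \eqref{eq:s0a} and the concavity in (F2) give $h(\Omega|\bS,\rM)\le g(w_1+\ell)+o(1)$. Put $\rM'=(\rM,\Omega)$ and $\bar\rX=\Ex[\rT_1|\bS,\rM']$. By (F3),
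\[
\|\rT_1-\bar\rX\|^2\le\ell\log(1+w_1/\ell)+o(1)\le w_1+o(1).
\]
Let $\ell=\ell_n\to\infty$ so slowly that the last bound still holds. Then $I(\Omega;\rM,\bS,\rT_1,\rT_2)\le C(m_1/\ell_n)\to0$. So $I(\bS;\rM')\to0$, and replacing $\rM$ by $\rM'$ changes $h(\rT_1|\bS,\rM)$ and $h(\rY_k|\rM)$ by $o(1)$. By \eqref{eq:D}, it follows that $D_{w_1}(\rT_1-\bar\rX|\bS,\rM')\to0$.

By (F4) there is a white $\Gamma_1$ of variance $w_1$, independent of $(\bS,\rM')$, with $\|\rT_1-\bar\rX-\Gamma_1\|\to0$. We build this coupling independently of $\rZ_2-\rZ_1$, and set
\[
\Gamma_2=\Gamma_1+\rZ_2-\rZ_1,\qquad\bar\rY_k=\bar\rX+\rS_k+\Gamma_k.
\]
Then $\|\bar\rY_k-\rY_k\|\to0$, $\|\bar\rX\|^2\to P_2$ and $\langle\bar\rX,\rS_j\rangle\to0$. Both $\rY_2$ and $\bar\rY_2$ contain the independent summand $\rZ_2-\rZ_1$, so (F5) applies in both directions and
\begin{equation}\label{eq:s1}
h(\bar\rY_2|\rM')\to g(v_2)-R_2=g(w_2)+C(Q_2/m_2).
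\end{equation}

\emph{Step 2: The Costa codeword can be recovered.} Put $\alpha=P_2/m_2$ and $\rV=\bar\rX+\alpha\rS_2$, which is a function of $(\bS,\rM')$. With a fresh white $\rZ_3$ of variance $m_2$, define the auxiliary output
\[
\bar\rY_3=\bar\rY_2+\rS_2+\rZ_3=\rV+(2-\alpha)\rS_2+\Gamma_3,
\]
where $\Gamma_3=\Gamma_2+\rZ_3$ has variance $w_3=w_2+m_2=(2-\alpha)m_2$. Estimating $\rS_2$ linearly from $\bar\rY_2$ gives $h(\bar\rY_3|\bar\rY_2,\rM')\le g(m_2)+C(Q_2/v_2)+o(1)$. Also $h(\bar\rY_2,\bar\rY_3|\bS,\rM')=g(w_2)+g(m_2)$. Together with \eqref{eq:s1} and $I(\bS;\rM')\to0$, this yields
\begin{equation}\label{eq:s2}
I(\bS;\bar\rY_2,\bar\rY_3,\rM')\le C(Q_2/m_2)+C(Q_2/v_2)+o(1)=C(2Q_2/m_2)+o(1).
\end{equation}
On the other hand, let $c=Q_2/(m_2+2Q_2)$ and $\Theta=\rS_2-c\bar\rY_3$. Then $\|\Theta\|^2\to cm_2$, so already $I(\rS_2;\bar\rY_3)\ge g(Q_2)-g(cm_2)-o(1)=C(2Q_2/m_2)-o(1)$. Comparing with \eqref{eq:s2}, we obtain
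\begin{align}
I(\bS;\bar\rY_2|\bar\rY_3,\rM')&\to0,\label{eq:s2a}\\
h(\rS_1,\Theta|\bar\rY_2,\bar\rY_3,\rM')&\to g(Q_1)+g(cm_2).\label{eq:s2b}
\end{align}
Now $(w_3\bar\rY_2-w_2\bar\rY_3)/m_2=\rV+\rZ'$, where $\rZ'=(w_3\Gamma_2-w_2\Gamma_3)/m_2$ is white with variance $w_2w_3/m_2$ and independent of $(\bS,\rM',\Gamma_3)$. Thus \eqref{eq:s2a} gives
\begin{equation}\label{eq:s2c}
I(\rV;\rV+\rZ'|\bar\rY_3,\rM')\to0.
\end{equation}
By (F3), the estimate $\hat\rV=\Ex[\rV|\bar\rY_2,\bar\rY_3,\rM']$ satisfies $\|\rV-\hat\rV\|\to0$.

\emph{Step 3: The states are Gaussian given $\rV$.} For two tuples of vectors, write $\rA\simeq\rB$ if their conditional laws given $\rM'$ can be coupled so that $\|\rA-\rB\|\to0$. This relation is transitive. It is preserved by fixed linear maps and by adjoining independent white vectors. By \eqref{eq:s2b} and (F4), applied to the rescaled pair $(\rS_1,\Theta)$,
\[
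(\rV,\bar\rY_3,\rS_1,\Theta)\simeq(\hat\rV,\bar\rY_3,\rS_1,\Theta)\simeq(\hat\rV,\bar\rY_3,\rS_1',\Theta')\simeq(\rV,\bar\rY_3,\rS_1',\Theta'),
\]
where $\rS_1'$ and $\Theta'$ are fresh white vectors with variances $Q_1$ and $cm_2$. Since $\rS_2=c\bar\rY_3+\Theta$, we get
\begin{equation}\label{eq:rec}
(\rV,\rS_1,\rS_2)\simeq(\rV,\;\rS_1',\;c\rV+\lambda\rS_2+c\Gamma_3+\Theta'),\qquad\lambda=c(2-\alpha)\in(0,1).
\end{equation}
Here $c\Gamma_3+\Theta'$ is white with variance $cm_2(1+\lambda)$ and independent of $(\rV,\bS,\rM',\rS_1')$.

The right side of \eqref{eq:rec} is a linear image of the left side and fresh noise, so we may iterate it any fixed number $j$ of times. Put $\kappa=c/(1-\lambda)$, and let $\Theta^*$ be a fresh white vector with variance $\kappa m_2$. Summing the geometric series shows that the $j$th iterate can be coupled to within $O(\lambda^j)$ of $(\rV,\rS_1',\kappa\rV+\Theta^*)$, uniformly in $n$. Letting $n\to\infty$ and then $j\to\infty$ gives
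\[
(\rV,\rS_1,\rS_2)\simeq(\rV,\rS_1',\kappa\rV+\Theta^*).
\]
Each $\bar\rY_k$ is a linear function of $(\rV,\bS,\Gamma_k)$. Therefore
\begin{equation}\label{eq:star}
(\rV,\bar\rY_1,\bar\rY_2,\bar\rY_3,\rZ')\simeq(\rV,\rY_1^*,\rY_2^*,\rY_3^*,\rZ'),
\end{equation}
where $\rY_k^*$ is a fixed multiple $c_k\rV$ plus white noise of a fixed variance $\tau_k>0$, independent of $(\rV,\rM')$. The noise in $\rY_3^*$ is also independent of $\rZ'$.

\emph{Step 4: Evaluation.} Let $s_k=c_k^2/\tau_k$ and $u=\lim\|\rV\|^2=\alpha(m_2+\alpha Q_2)$. The relation \eqref{eq:star} preserves limiting second moments. The squared correlation coefficients $s_ku/(1+s_ku)$ between $\rV$ and $\rY_k^*$ are therefore
\[
\frac{P_2^2}{uv_1},\qquad\frac{\alpha^2v_2}{u},\qquad\frac{\alpha^2(m_2/2+Q_2)}{u}
\]
for $k=1,2,3$. In particular $s_3<s_2$. For $k=1,2$ we have $\tau_k(1+s_ku)=v_k$, and so
\begin{equation}\label{eq:tau}
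\tau_1=v_1-\frac{P_2m_2}{m_2+\alpha Q_2},\qquad1+s_2u=\frac{m_2+\alpha Q_2}{w_2}.
\end{equation}
With a fresh white $\rZ$ of unit variance, define $\psi(s)=I(\rV;\sqrt s\,\rV+\rZ)$ and $\phi(s)=I(\rV;\sqrt s\,\rV+\rZ|\rM')$. By \eqref{eq:star} and (F5), $h(\rY_k)=g(\tau_k)+\psi(s_k)+o(1)$ for $k=1,2$, and $h(\bar\rY_2|\rM')=g(\tau_2)+\phi(s_2)+o(1)$. Then \eqref{eq:s0b} and \eqref{eq:s1} give
\[
\psi(s_2)\to C(s_2u),\qquad\phi(s_2)\to C(s_2u)-R_2.
\]

Suppose that $s_1\le s_2$. The difference $C(s\|\rV\|^2)-\psi(s)$ is nonnegative and nondecreasing in $s$, by (F3) and linear estimation. Hence $\psi(s_1)\to C(s_1u)$.

Suppose that $s_1>s_2$. Then $\psi(s_1)\ge\psi(s_2)$, and we prove a matching upper bound. The quantity in \eqref{eq:s2c} equals $h(\bar\rY_3,\rV+\rZ'|\rM')-h(\bar\rY_3|\rM')-h(\rZ')$. By \eqref{eq:star} and (F5), it is $\phi(s_3+s')-\phi(s_3)+o(1)$, where $s'=m_2/(w_2w_3)$. Since $\phi$ is concave and nondecreasing and $s_3<s_2$, it follows that $\phi(s_1)-\phi(s_2)\to0$. Using (F5) once more,
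\[
h(\rY_1)\le R_2+h(\rY_1|\rM')+o(1)\le R_2+g(\tau_1)+\phi(s_1)+o(1)=g(\tau_1)+C(s_2u)+o(1).
\]

In both cases $h(\rY_1)\to g(\tau_1)+C(u\min(s_1,s_2))$. Subtracting $g(w_1)+R_2$ and inserting \eqref{eq:tau} gives \eqref{eq:E1}.
\end{IEEEproof}

\section{Conclusions}

A codeword meant for a weak receiver masks the state from a stronger receiver only to the extent of its rate. This adds the term $\Delta_k$ to the leakage claimed in \cite{ds}. With that term we obtained the exact region of the scalar Gaussian BC with private messages under strong interference, for any number of receivers. For two receivers with independent states of any positive variances, we obtained the exact leakages at all Pareto-optimal rate pairs and a half-bit approximation of the region. The exact region under weaker interference remains open, as does the multiple-antenna problem of \cite{dss}.

\appendices

\section{Proof of Proposition~\ref{prop:inner}}\label{app:inner}

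\begin{IEEEproof}[Proof of Lemma~\ref{lem:chain}]
Put $\rT_k=\rX+\rZ_k$. From $(\rT_k,\bS)$ one can simulate $\rY_j$ for every $j\ge k$, and hence decode $\rM_j$. Fano's inequality gives the second claim, and also
\[
h(\rT_k|\bS,\rM_{>k})=h(\rT_k|\bS,\rM_{>k-1})+R_k^*+o(1).
\]
For $k=1$, the entropy on the right is at least $g(N_1)$. For $k>1$, induction and (F2) show that it is at least $g(p_{k-1}+N_k)-o(1)$. Adding $R_k^*$ gives the first claim.
\end{IEEEproof}

\paragraph{Code construction} Since $\mathcal R$ is closed, we may assume that $p_K+|b|^2<P$. Consider the channel with input $\rX'$, power $p_K$ and outputs $\rX'+a_k^T\xi+\rZ_k$. Successive DPC gives deterministic codes for it with vanishing error probability and rates tending to $R_k^*$ \cite{costa83,ss,esz}. The layers are encoded in the order $K,\dots,1$. Layer $k$ has power $p_k-p_{k-1}$, is precoded against $a_k^T\xi$ and the layers $j>k$, and treats the layers $j<k$ as noise.

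\paragraph{Power constraint} Lemma~\ref{lem:chain} with $k=K$ and \eqref{eq:D} give $D_{p_K+N_K}(\rX'+\rZ_K|\xi)\to0$. Fix $\delta>0$. If $\rX'+\rZ_K$ were white and independent of $\xi$, the event $|(\rX'+\rZ_K)^T\xi_j|>n\delta$ would have exponentially small probability. By data processing for its indicator, its actual probability tends to zero. Hence $\frac1n\rX'^T\xi_j\to0$ in probability, and also in mean, since its second moment is bounded.

The encoder sends $\rX=\rX'+b^T\xi$ if this vector meets the power constraint, and $\rX=0$ otherwise. The second case has vanishing probability. So the error probability still vanishes and, by bounded fourth moments, $\|\rX-\rX'-b^T\xi\|\to0$.

\paragraph{Analysis of the leakage} It follows that $\|\rY_k\|^2\le v_k+o(1)$. By (F1) and Lemma~\ref{lem:chain}, applied to the final code,
\[
I(\bS;\rY_k)=h(\rY_k)-h(\rX+\rZ_k|\bS)\le g(v_k)-g(p_k+N_k)-\sum_{j>k}R_j^*+o(1)=E_k^0+\Delta_k+o(1).
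\]
This encoder is deterministic. To obtain rates $R_k<R_k^*$ with the same leakages, fill the unused part of each message with private random bits. \hfill$\blacksquare$

\section{Proof of Proposition~\ref{prop:outer}}\label{app:outer}

Fix a code. Put $r_k=I(\rM_k;\rY_k)$, $b_j=\langle\rX,\xi_j\rangle$, $\rX'=\rX-b^T\xi$ and $\rT_k=\rX'+\rZ_k$. Then
\[
\rY_k=\rT_k+a_k^T\xi,\qquad\langle\rT_k,\xi_j\rangle=0.
\]
Let $p_K=\|\rX'\|^2\le P-|b|^2$, and define $p_{K-1},\dots,p_1$ by
\begin{equation}\label{eq:pdef}
p_{j-1}+N_j=(p_j+N_j)e^{-2r_j},\qquad j=K,\dots,2.
\end{equation}

\subsection{Rate Upper Bounds}
We follow Bergmans \cite{bergmans}, but keep track of the entropy deficit. Fix $k$, and let $\rG$ be a function of $\bS$ that determines $a_j^T\xi$ for all $j>k$. Put $\varepsilon=g(p_K+N_K)-h(\rT_K|\rG)\ge0$. We claim that $p_j+N_j>0$ and
\begin{equation}\label{eq:down}
h(\rT_j|\rG,\rM_{>j})\le g(p_j+N_j)-\varepsilon,\qquad j=K,\dots,k.
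\end{equation}
This holds for $j=K$. Suppose that it holds for some $j>k$. Since $\rM_j$ is independent of $(\rG,\rM_{>j})$, we have $r_j\le I(\rM_j;\rT_j|\rG,\rM_{>j})$. Hence $h(\rT_j|\rG,\rM_{>j-1})\le g(p_{j-1}+N_j)-\varepsilon$. By (F2),
\[
0<\frac{e^{2h(\rT_{j-1}|\rG,\rM_{>j-1})}}{2\pi e}\le(p_{j-1}+N_j)e^{-2\varepsilon}-(N_j-N_{j-1})\le(p_{j-1}+N_{j-1})e^{-2\varepsilon},
\]
which proves the claim.

Taking $k=1$ and $\rG=\bS$ gives $r_1\le h(\rT_1|\bS,\rM_{>1})-g(N_1)\le C(p_1/N_1)$. Thus $0\le p_1\le\dots\le p_K$, and we have an allocation with $r_1\le R_1^*$ and $r_j=R_j^*$ for $j\ge2$.

\subsection{Leakage Lower Bounds}
By (F1), $I(\bS;\rY_k)\ge I(a_k^T\xi;\rY_k)\ge E_k^0$ for all $k$. Since $\Delta_K=0$, nothing more is needed for $k=K$.

Now let the interference be strong and $k<K$. Choose $\rG=(a_j^T\xi)_{j>k}$. Orthogonal projection gives $a_k^T\xi=\hat\rS+\tilde\rS$, where $\hat\rS$ is a linear function of $\rG$, and $\tilde\rS$ is independent of $\rG$ and white with variance $\sigma^2=\sigma_k^2(b)$. Put $m=p_K+N_k$, $\nu=N_K-N_k$ and $J=I(\rT_k;\tilde\rS|\rG)$, which is finite.

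By \eqref{eq:strong}, $\sigma^2\ge\Lambda(m,\nu)$. Apply Lemma~\ref{lem:key} to $(\rT_k,\tilde\rS,\rZ_K-\rZ_k)$ for each value of $\rG$, and average. Since $\|\rT_k+\tilde\rS\|^2=m+\sigma^2$ and $\|\rT_K\|^2=m+\nu$, \eqref{eq:D} turns the result into
\[
h(\rY_k|\rG)=h(\rT_k+\tilde\rS|\rG)\ge g(m+\sigma^2)-\varepsilon-J.
\]
By (F1), $I(\rG;\rY_k)\ge I(\hat\rS;\rY_k)\ge g(v_k)-g(m+\sigma^2)$. Therefore
\begin{equation}\label{eq:low}
h(\rY_k)\ge g(v_k)-\varepsilon-J.
\end{equation}
The messages are independent of $(\rG,\tilde\rS)$, so $I(\rT_k;\tilde\rS|\rG,\rM_{>k})\ge J$. With \eqref{eq:down}, this gives
\begin{equation}\label{eq:up}
h(\rY_k|\bS,\rM_{>k})\le h(\rT_k|\rG,\tilde\rS,\rM_{>k})\le g(p_k+N_k)-\varepsilon-J.
\end{equation}
Both $\varepsilon$ and $J$ cancel when \eqref{eq:up} is subtracted from \eqref{eq:low}. Hence
\[
I(\bS;\rY_k)\ge I(\bS,\rM_{>k};\rY_k)-H(\rM_{>k})\ge E_k^0+\Delta_k-\sum_{j>k}\big(H(\rM_j)-r_j\big).
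\]
Along a sequence of reliable codes, $H(\rM_j)-r_j\to0$ by Fano's inequality. The allocations form a compact set on which $R_k^*$, $E_k^0$ and $\Delta_k$ are continuous. Passing to a convergent subsequence proves both statements, and the same compactness extends them to the closure. \hfill$\blacksquare$

\section{Proof of Lemma~\ref{lem:key}}\label{app:key}

We first prove a form of data processing that tolerates noise which is only approximately white and independent. The proof couples two noises and absorbs their difference into a later increment. This device comes from the stochastic proofs of Gaussian functional inequalities \cite{lehec} and from the shifted composition rule \cite{ac}.

\begin{lemma}\label{lem:robust}
Let $u>0$ and $0<s<t$. For any $\rU,\rA,\rB$,
\[
D_{u+t}(\rU+\rB)\le D_{u+s}(\rU+\rA)+\frac{\big(\sqrt{sD_s(\rA|\rU)}+\sqrt{tD_t(\rB|\rU)}\big)^2}{t-s}.
\]
\end{lemma}
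\begin{IEEEproof}
Assume that the right side is finite. Let $\rB_1$ be $(s/t)\rB$ plus independent white noise of variance $s(t-s)/t$, and let $\rB_2=\rB-\rB_1$. This operation splits a white vector of variance $t$ into independent white vectors of variances $s$ and $t-s$. By the chain rule,
\[
D_t(\rB|\rU)=\beta_1+\beta_2,\qquad\beta_1=D_s(\rB_1|\rU),\quad\beta_2=D_{t-s}(\rB_2|\rU,\rB_1).
\]
The claim involves $\rA$ only through its joint law with $\rU$. So, by (F4) and the triangle inequality, we may assume that $\rR=\rB_1-\rA$ satisfies
\[
\|\rR\|\le\sqrt{2sD_s(\rA|\rU)}+\sqrt{2s\beta_1},
\]
and that $\rA$ and $\rB_2$ are independent given $(\rU,\rB_1)$. Also by (F4), $\mu=\Ex[\rB_2|\rU,\rB_1]$ satisfies $\|\mu\|^2\le2(t-s)\beta_2$.

Since $\rU+\rB=(\rU+\rA)+(\rB_2+\rR)$, data processing, the chain rule and further conditioning give
\begin{align*}
D_{u+t}(\rU+\rB)-D_{u+s}(\rU+\rA)&\le D_{t-s}(\rB_2+\rR|\rU,\rA,\rB_1)\\
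&=\beta_2+\frac{\|\rR\|^2+2\langle\rR,\mu\rangle}{2(t-s)}\\
&\le\frac{\big(\sqrt{(t-s)\beta_2}+\sqrt{s\beta_1}+\sqrt{sD_s(\rA|\rU)}\big)^2}{t-s}.
\end{align*}
Finally, $\sqrt{(t-s)\beta_2}+\sqrt{s\beta_1}\le\sqrt{t(\beta_1+\beta_2)}$.
\end{IEEEproof}

To prove Lemma~\ref{lem:key}, we insert an intermediate point between $\rT$ and $\rY=\rT+\rS$ and bound its divergence from both ends. Assume that $I(\rT;\rS)<\infty$. Put $t=(\sigma^2-m)/4$, $a=m+t$ and $c=\sigma^2-t$. The hypothesis $\sigma^2\ge\Lambda(m,\nu)$ gives $t>0$ and $(\sigma^2-m)^2\ge8\nu(\sigma^2+m)$, that is,
\begin{equation}\label{eq:cond}
0<\frac\nu t\le\frac{c-a}{c+a}<1.
\end{equation}
Split $\rS=\rS'+\rS''$ as in the previous proof, into independent white vectors with variances $t$ and $c$. Define
\[
\rW=\rT+\rS',\qquad\rR=\rW-\frac a{a+c}\rY=\frac c{a+c}\rY-\rS'',
\]
and
\[
d=D_a(\rW),\quad\varepsilon=D_{m+\nu}(\rT+\rZ),\quad\delta_1=D_t(\rS'|\rT),\quad\delta_2=D_{ac/(a+c)}(\rR|\rY).
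\]
Since $\rS$ is white,
\begin{equation}\label{eq:c1}
I(\rT;\rS)=D_{\sigma^2}(\rS|\rT)=\delta_1+D_c(\rS''|\rT,\rS')\ge\delta_1+D_c(\rS''|\rW).
\end{equation}
If $\rW$ and $\rS''$ were independent and white with variances $a$ and $c$, then $\rY$ and $\rR$ would be independent and white with variances $a+c$ and $ac/(a+c)$. Expanding the divergence from this law in the two coordinate systems gives
\begin{equation}\label{eq:c2}
d+D_c(\rS''|\rW)=D_{a+c}(\rY)+\delta_2.
\end{equation}

\paragraph{Bound from $\rT$} Lemma~\ref{lem:robust} with $(\rU,\rA,\rB)=(\rT,\rZ,\rS')$ and parameters $(m,\nu,t)$ gives
\begin{equation}\label{eq:fwd}
d\le\varepsilon+\frac t{t-\nu}\,\delta_1.
\end{equation}
In particular, all terms in \eqref{eq:c1} and \eqref{eq:c2} are finite.

\paragraph{Bound from $\rY$} Apply Lemma~\ref{lem:robust} with
\[
\rU=\rY,\qquad\rA=-\frac{a+c}c\,\rR,\qquad\rB=\frac{a+c}a\,\rR,
\]
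and parameters $\big(a+c,\;(a+c)a/c,\;(a+c)c/a\big)$. Both conditional divergences equal $\delta_2$. We have $\rU+\rB=\frac{a+c}a\rW$, whose divergence is $d$. We also have $\rU+\rA=\frac{a+c}c\rS''$, whose divergence is zero because $\rS''$ is exactly white. Thus
\begin{equation}\label{eq:bwd}
d\le\frac{\big(\sqrt{a/c}+\sqrt{c/a}\big)^2}{c/a-a/c}\,\delta_2=\frac{c+a}{c-a}\,\delta_2.
\end{equation}

From \eqref{eq:cond}, \eqref{eq:fwd} and \eqref{eq:bwd},
\[
\delta_1+\delta_2\ge\Big(1-\frac\nu t\Big)(d-\varepsilon)+\frac\nu t\,d\ge d-\varepsilon.
\]
By \eqref{eq:c1} and \eqref{eq:c2}, we conclude that $D_{m+\sigma^2}(\rY)\le I(\rT;\rS)+d-\delta_1-\delta_2\le I(\rT;\rS)+\varepsilon$. \hfill$\blacksquare$

\begin{thebibliography}{99}
\bibitem{gp} S. I. Gel'fand and M. S. Pinsker, ``Coding for channel with random parameters,'' \emph{Probl. Control Inf. Theory}, vol. 9, no. 1, 1980.
\bibitem{costa83} M. H. M. Costa, ``Writing on dirty paper,'' \emph{IEEE Trans. Inf. Theory}, vol. 29, no. 3, 1983.
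\bibitem{cover} T. M. Cover, ``Broadcast channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 18, no. 1, 1972.
\bibitem{bergmans} P. P. Bergmans, ``A simple converse for broadcast channels with additive white Gaussian noise,'' \emph{IEEE Trans. Inf. Theory}, vol. 20, no. 2, 1974.
\bibitem{wss} H. Weingarten, Y. Steinberg, and S. Shamai, ``The capacity region of the Gaussian multiple-input multiple-output broadcast channel,'' \emph{IEEE Trans. Inf. Theory}, vol. 52, no. 9, 2006.
\bibitem{ss} Y. Steinberg and S. Shamai, ``Achievable rates for the broadcast channel with states known at the transmitter,'' in \emph{Proc. IEEE ISIT}, 2005.
\bibitem{kelw} A. Khisti, U. Erez, A. Lapidoth, and G. W. Wornell, ``Carbon copying onto dirty paper,'' \emph{IEEE Trans. Inf. Theory}, vol. 53, no. 5, 2007.
\bibitem{rs} S. Rini and S. Shamai, ``On the capacity of the carbon copy onto dirty paper channel,'' arXiv:1707.02398, 2017.
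\bibitem{ms} N. Merhav and S. Shamai, ``Information rates subject to state masking,'' \emph{IEEE Trans. Inf. Theory}, vol. 53, no. 6, 2007.
\bibitem{ksc} Y.-H. Kim, A. Sutivong, and T. M. Cover, ``State amplification,'' \emph{IEEE Trans. Inf. Theory}, vol. 54, no. 5, 2008.
\bibitem{ksv} O. O. Koyluoglu, R. Soundararajan, and S. Vishwanath, ``State amplification subject to masking constraints,'' arXiv:1112.4090, 2011.
\bibitem{ds} M. Dikshtein and S. Shamai, ``Broadcasting information subject to state masking,'' in \emph{Proc. IEEE ICSEE}, 2018; arXiv:1810.11781.
\bibitem{dss} M. Dikshtein, A. Somekh-Baruch, and S. Shamai, ``Broadcasting information subject to state masking over a MIMO state dependent Gaussian channel,'' in \emph{Proc. IEEE ISIT}, 2019; arXiv:1901.03377.
\bibitem{pss} M. Peleg, A. Sanderovich, and S. Shamai, ``On extrinsic information of good binary codes operating over Gaussian channels,'' \emph{Eur. Trans. Telecommun.}, vol. 18, no. 2, 2007.
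\bibitem{bsps} R. Bustin, R. F. Schaefer, H. V. Poor, and S. Shamai, ``On MMSE properties of codes for the Gaussian broadcast and wiretap channels,'' arXiv:1501.05994, 2015.
\bibitem{pw} Y. Polyanskiy and Y. Wu, ``Wasserstein continuity of entropy and outer bounds for interference channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 62, no. 7, 2016; arXiv:1504.04419.
\bibitem{tal} M. Talagrand, ``Transportation cost for Gaussian and other product measures,'' \emph{Geom. Funct. Anal.}, vol. 6, no. 3, 1996.
\bibitem{egk} A. El Gamal and Y.-H. Kim, \emph{Network Information Theory}. Cambridge Univ. Press, 2011.
\bibitem{costa85} M. H. M. Costa, ``A new entropy power inequality,'' \emph{IEEE Trans. Inf. Theory}, vol. 31, no. 6, 1985.
\bibitem{gsv} D. Guo, S. Shamai, and S. Verd\'u, ``Mutual information and minimum mean-square error in Gaussian channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 51, no. 4, 2005.
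\bibitem{els} R. Eldan, J. Lehec, and Y. Shenfeld, ``Stability of the logarithmic Sobolev inequality via the F\"ollmer process,'' \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, vol. 56, no. 3, 2020.
\bibitem{esz} U. Erez, S. Shamai, and R. Zamir, ``Capacity and lattice strategies for canceling known interference,'' \emph{IEEE Trans. Inf. Theory}, vol. 51, no. 11, 2005.
\bibitem{lehec} J. Lehec, ``Representation formula for the entropy and functional inequalities,'' \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, vol. 49, no. 3, 2013.
\bibitem{ac} J. M. Altschuler and S. Chewi, ``Shifted composition I: Harnack and reverse transport inequalities,'' \emph{IEEE Trans. Inf. Theory}, vol. 71, 2025.
\end{thebibliography}

\end{document}
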